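\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent\textsc{Proof:}}{\mbox{ }\hfill$\Box$\par\vspace{2mm}}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ur}{\underline{r}}
\newcommand{\uu}{\underline{u}}
\newcommand{\ou}{\overline{u}}
\newcommand{\bphi}{\bar{\phi}}

\title{\sc When Does a Finite Look-Ahead Give the\\ Optimal Time to Change Premiums?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Claims reach an insurer according to a compound Poisson process. At an
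unobservable exponential time the claim size distribution changes to an
equivalent one, and the arrival rate moves to a random level. Bayraktar and
Poor found the Bayes optimal alarm exactly when the rate moves up by one or
two units, claims raise the odds of a change, and the disorder rate or the
delay cost is large. We allow any prior with finite moments for the new
rate. Suppose that for some possible new rates every claim is evidence of a
change, and that the delay cost exceeds an explicit constant $c_*$. We show
that the optimal alarm is then found exactly by looking finitely many claims
ahead. For a gamma prior and unchanged claim sizes, $c_*=0$. The constant is
sharp when the prior has bounded support and claims raise the odds by a
factor bounded away from one: below $c_*$, no look-ahead of fixed depth is
optimal from zero initial odds. We also determine, for every nondegenerate
prior, exactly when the stopping region is given by a threshold on the
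posterior probability.
\end{abstract}

\section{Introduction}

An insurer who has received $N_t$ claims of sizes $Y_1,Y_2,\ldots$ by time
$t$ faces the accumulated liability
\begin{equation}
X_t=X_0+\sum_{k=1}^{N_t}Y_k,\qquad t\ge0 .
\end{equation}
Premiums are set on the assumption that $N$ is a Poisson process with a
known rate $\mu$ and that the sizes are independent with a known law
$\beta_0$ on $\mathbb{R}^d$. They have to be revised once this assumption
fails. Suppose that at a \emph{disorder time} $\theta$ the law of the sizes
becomes $\beta_1$, which is equivalent to $\beta_0$, and the rate becomes a
random variable $\Lambda>0$. Neither $\theta$ nor $\Lambda$ is observed.
They are independent, the law $\gamma$ of $\Lambda$ has finite moments of
all orders, and
\begin{equation}
\P\{\theta=0\}=\pi\in[0,1),\qquad \P\{\theta>t\}=(1-\pi)e^{-\lambda t},
\quad t\ge0 .
\end{equation}
Given a delay cost $c>0$, the insurer looks for a stopping time $\tau$ of
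the claim history with the least Bayes risk
\begin{equation}\label{eq:risk}
R_\tau(\pi)\triangleq\P\{\tau<\theta\}+c\,\E[(\tau-\theta)^+].
\end{equation}
This is the general problem posed by \citet{bp}.

When the new rate is known, the posterior probability of disorder is a
Markov process and the optimal rule compares it with a threshold. For a
simple Poisson process, \citet{gr} and \citet{davis76} found the threshold
for some parameters and \citet{ps} for all. Compound Poisson processes were
treated by \citet{gapeev} and \citet{ds}, and other laws of $\theta$ by
\citet{bs} and \citet{uds}. When the new rate is random, the sufficient
statistic has one coordinate for each possible value of $\Lambda$.
\citet{bdk} analyzed a simple Poisson process with $\Lambda=\mu\pm1$ by
successive approximations. For large $\lambda$ they also used the geometry
of the paths to compute the value function on a growing sequence of subsets
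of the plane, which is the closest precedent for our approach. \citet{bp}
took $\Lambda\in\{\mu+1,\mu+2\}$. Their exact result, Proposition~5.1, says
that if $c\ge2-\lambda$ one should stop when the posterior odds reach
$\lambda/c$. For smaller $c$ their Propositions 5.2--5.4 give bounds on the
stopping region, and the solution is obtained as the limit of an infinite
iteration. Later work on problems of this kind includes explicit solutions
in the monotone case \citep{ci}, Monte Carlo methods \citep{lud}, bounds
for the Wiener model \citep{ev}, and asymptotic optimality of threshold
rules \citep{tart}. Outside the monotone case we know of no exact solution
by finitely many operations for a prior with more than two atoms.

We regard the rule of \citet{bp} as the first member $\tau_0$ of a sequence
of rules, in which $\tau_n$ stops as soon as no plan that ends within $n$
further claims is better than stopping at once. The rule $\tau_n$ is given
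by $n$ nested integrations and scalar minimizations. Let $\ur$ be the
essential infimum of $d\beta_1/d\beta_0$. Our main result,
Proposition~\ref{prop:main}, assumes that $\P\{\ur\Lambda>\mu\}>0$ and that
$c$ exceeds an explicit constant $c_*$. It shows that $\tau_n$ is exactly
optimal for an explicit $n$, provided $\pi>0$ or $\Lambda$ is bounded. In
the remaining case the same holds with a depth that depends on the elapsed
time. The prior may be continuous, and the rate may move in either
direction. If $\ur\Lambda\ge\mu$ almost surely, the constant is given by
\begin{equation}\label{eq:cstar-up}
\frac1{c_*}=\E\Big[\frac1\Lambda\Big]+\frac{(\lambda+\mu)\,\ur}{\mu}\,
\E\Big[\frac1{(\Lambda-\lambda-\mu)^+}\Big],\qquad \frac10\triangleq\infty .
\end{equation}
If $\Lambda$ is bounded and $\ur\Lambda/\mu$ is at least a constant greater
than one, this constant cannot be improved: for $c<c_*$ and $\pi=0$ none of
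the rules $\tau_n$ is optimal. In the two-point model of \citet{bp} with
upward jumps, we thus obtain the exact stopping region throughout the ranges
of their Propositions 5.2 and 5.4, and in precisely that part of the range
of their Proposition~5.3 in which a finite look-ahead can give it. Finally,
for a nondegenerate prior we prove that the stopping region is described by
a threshold on the posterior odds if and only if $\ur\Lambda\ge\mu$ and
$\Lambda\le\mu+\lambda+c$ almost surely.

Section~\ref{sec:stat} rewrites the problem in terms of a measure-valued
statistic. Section~\ref{sec:look} defines the look-ahead rules and collects
the tools we need. Section~\ref{sec:main} contains the main result and the
asymptotic number of iterations for small $c$. Section~\ref{sec:up} treats
upward jumps; there we give closed forms beyond the range of the threshold
rule and prove that $c_*$ is sharp. Section~\ref{sec:threshold} deals with
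threshold rules.

\section{The Reference Measure and a Sufficient Statistic}\label{sec:stat}

Under the reference measure $\P_0$ the claims arrive at rate $\mu$ and have
law $\beta_0$ at all times. Let $0=\sigma_0<\sigma_1<\cdots$, where
$\sigma_k$ is the time of the $k$th claim, and let $(\mathcal F_t)$ be
generated by the times and sizes of the claims. Put
$r\triangleq d\beta_1/d\beta_0$. Let $\eta$ be the $\P_0$-law of $r(Y_1)$,
and let $\cR$ and $U$ be the supports of $\eta$ and $\gamma$ in
$(0,\infty)$. Then $\ur=\inf\cR\le1$, and $\cR$ contains a point $\rho\ge1$,
because $\eta$ has mean one. We write
\[
\uu\triangleq\inf U,\quad \ou\triangleq\sup U,\quad
\alpha\triangleq\lambda+\mu,\quad K\triangleq\frac\lambda c,\quad
p\triangleq\frac{\pi}{1-\pi},\quad q(u)\triangleq\frac{\ur\,u}{\mu}.
\]

The state space $\M$ consists of the finite measures on $U$ with finite
moments. It carries the usual order and the total variation norm
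$\|\cdot\|$, and $|\phi|\triangleq\phi(U)$ is the mass of $\phi$. The
statistic started at $\phi\in\M$ is
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_t(du)&\triangleq W_t(t,u)\,\phi(du)+\lambda\int_0^tW_t(z,u)\,dz\;\gamma(du),\\
W_t(z,u)&\triangleq e^{(\alpha-u)z}\prod_{t-z<\sigma_k\le t}\frac{u\,r(Y_k)}{\mu}.
\end{split}
\end{equation}
It is a piecewise deterministic strong Markov process with values in the
separable space $L^1(\phi+\gamma)$. Between claims it follows the flow $x$,
and a claim with $r(Y_k)=\rho$ acts on it by the map $S_\rho$, where
\begin{equation}
x(t,\phi)(du)\triangleq e^{(\alpha-u)t}\phi(du)
+\lambda\int_0^te^{(\alpha-u)z}dz\;\gamma(du),\qquad
S_\rho\phi(du)\triangleq\frac{\rho u}{\mu}\,\phi(du).
\end{equation}
For $\phi=p\gamma$, Bayes' formula gives
$\Phi_t(du)=\P\{\theta\le t,\Lambda\in du|\mathcal F_t\}/
\P\{\theta>t|\mathcal F_t\}$. Thus $|\Phi_t|$ is the posterior odds of
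disorder, and by \citet[equation (3.2)]{bp} the risk (\ref{eq:risk}) equals
\[
R_\tau(\pi)=1-\pi+c(1-\pi)\,\E_0^{p\gamma}\Big[\int_0^\tau
e^{-\lambda t}(|\Phi_t|-K)\,dt\Big].
\]
The superscript indicates the initial state. We therefore study
\begin{equation}\label{eq:V}
V(\phi)\triangleq\inf_\tau\E_0^\phi\Big[\int_0^\tau
e^{-\lambda t}(|\Phi_t|-K)\,dt\Big],\qquad\phi\in\M,
\end{equation}
and call the expectation the \emph{cost} of $\tau$ from $\phi$. The stopping
region is $\Gamma\triangleq\{V=0\}$, and
$\tau^*\triangleq\inf\{t\ge0:\Phi_t\in\Gamma\}$. For $U=\{\mu+1,\mu+2\}$ we
have $\M=\mathbb{R}_+^2$, and (\ref{eq:V}) is the stopping problem of
\citet{bp}.

\section{Look-Ahead Rules and Properties of the Value Function}\label{sec:look}

We use the single-jump operator of \citet{gug} and \citet{davis93}, which
was applied to disorder problems by \citet{bdk}. For a continuous function
$w:\M\to[-1/c,0]$ and $t\in[0,\infty]$, let
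\[
h_w(\phi)\triangleq|\phi|-K+\mu\int w(S_\rho\phi)\,\eta(d\rho),\qquad
Jw(t,\phi)\triangleq\int_0^te^{-\alpha s}h_w(x(s,\phi))\,ds,
\]
and $J_0w(\phi)\triangleq\min_{t\in[0,\infty]}Jw(t,\phi)$. The function
$s\mapsto h_w(x(s,\phi))$ is continuous and at least $-\alpha/c$. Hence
$Jw(\cdot,\phi)$ maps $[0,\infty]$ continuously into $(-\infty,\infty]$, and
the minimum is attained. Conditioning on the first claim shows that
\begin{equation}\label{eq:Jprob}
Jw(t,\phi)=\E_0^\phi\Big[\int_0^{t\wedge\sigma_1}e^{-\lambda s}(|\Phi_s|-K)\,ds
+1_{\{\sigma_1\le t\}}e^{-\lambda\sigma_1}w(\Phi_{\sigma_1})\Big].
\end{equation}
Set $v_0\triangleq0$ and $v_{n+1}\triangleq J_0v_n$, and define
\begin{equation}
\Gamma_0\triangleq\{|\phi|\ge K\},\qquad
\Gamma_n\triangleq\{v_n=0\}\quad(n\ge1),\qquad
\tau_n\triangleq\inf\{t\ge0:\Phi_t\in\Gamma_n\}.
\end{equation}
The first lemma is known in two dimensions \citep{bdk,bp}. We include a
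proof because $\M$ may have infinite dimension.

\begin{lemma}\label{lem:basic}
(i) The functions $v_n$ and $V$ are concave, nondecreasing and uniformly
continuous, with values in $[-1/c,0]$. Moreover $v_n\downarrow V=J_0V$,
$v_n-V\le c^{-1}(\mu/\alpha)^n$, and
$\Gamma_0\supset\Gamma_1\supset\cdots\supset\Gamma$.

(ii) If $t<\infty$ minimizes $JV(\cdot,\phi)$, then $x(t,\phi)\in\Gamma$.
The smallest minimizer is
$t^*(\phi)\triangleq\inf\{t\ge0:x(t,\phi)\in\Gamma\}$.

(iii) The time $\tau^*$ is optimal, and every optimal $\tau$ satisfies
$\tau\ge\tau^*$ almost surely.
\end{lemma}

\begin{proof}
The maps $x(t,\cdot)$ and $S_\rho$ are affine and increasing. So $J_0$
preserves concavity, monotonicity and the range $[-1/c,0]$. It is also order
preserving and contracts the supremum norm by the factor $\mu/\alpha$.
Suppose $|w(\phi)-w(\psi)|\le\eps+L\|\phi-\psi\|$ for all $\phi,\psi$. Since
$\eta$ has mean one and $\int_0^\infty ue^{-us}ds=1$,
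\[
|Jw(t,\phi)-Jw(t,\psi)|\le\eps+(T+L)\|\phi-\psi\|,\qquad t\le T .
\]
Restricting the minimum in $J_0w$ to $t\le T$ changes it by at most
$e^{-\alpha T}/c$. Thus $J_0$ preserves uniform continuity. If $|\phi|<K$,
then $Jv_0(t,\phi)<0$ for small $t>0$, so $\Gamma_1\subset\Gamma_0$. This
proves (i) with $v\triangleq\lim v_n$ in place of $V$.

For the moment define $\Gamma$, $t^*$ and $\tau^*$ by means of $v$. The
semigroup property of $x$ gives
\begin{equation}\label{eq:dp}
Jv(t,\phi)+e^{-\alpha t}v(x(t,\phi))=\min_{s\ge t}Jv(s,\phi)\ge v(\phi).
\end{equation}
This implies (ii) for $v$, and equality holds for $t\le t^*(\phi)$. Let
$\tau$ be a stopping time. On $\{\tau\ge\sigma_k\}$ we have
$\tau\wedge\sigma_{k+1}=(\sigma_k+\zeta_k)\wedge\sigma_{k+1}$ for some
$\mathcal F_{\sigma_k}$-measurable $\zeta_k\in[0,\infty]$
\citep[Appendix A2, Theorem T33]{bremaud}. For $\tau^*$ we can take
$\zeta_k=t^*(\Phi_{\sigma_k})$. Put
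$M_t\triangleq\int_0^te^{-\lambda s}(|\Phi_s|-K)ds+e^{-\lambda t}v(\Phi_t)$.
By (\ref{eq:Jprob}) and (\ref{eq:dp}) with $t=\zeta_k$, the sequence
$\E_0^\phi[M_{\tau\wedge\sigma_k}]$ is nondecreasing, and it is constant if
$\tau=\tau^*$. Monotone and bounded convergence give
\[
\E_0^\phi\Big[\int_0^\tau e^{-\lambda s}(|\Phi_s|-K)\,ds\Big]
+\E_0^\phi\big[1_{\{\tau<\infty\}}e^{-\lambda\tau}v(\Phi_\tau)\big]\ge v(\phi),
\]
with equality for $\tau^*$. The second term is nonpositive and vanishes for
$\tau^*$. Hence $v=V$ and $\tau^*$ is optimal. That term must vanish for
every optimal $\tau$, so that $\tau\ge\tau^*$.
\end{proof}

Part (ii) of the next lemma adapts an idea from sequential testing, where
the maximal sample size of a Bayes procedure is bounded by means of the
one-step look-ahead; see \citet{ray}.

\begin{lemma}\label{lem:ray}
Let $\phi\in\M$ and $n\ge0$.

(i) $v_n(\phi)=V(\phi)$ if and only if $\P_0^\phi\{\tau^*\le\sigma_n\}=1$.

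(ii) If $\P_0^\phi\{\Phi_{\sigma_k}\in\Gamma_1\}=1$ for all $k\ge n$, then
$v_n(\phi)=V(\phi)$.
\end{lemma}

\begin{proof}
(i) The case $n=0$ is clear. For $n\ge1$, (\ref{eq:Jprob}) gives
\[
Jv_{n-1}(t,\phi)=JV(t,\phi)+\E_0^\phi\big[1_{\{\sigma_1\le t\}}
e^{-\lambda\sigma_1}(v_{n-1}-V)(\Phi_{\sigma_1})\big].
\]
So $v_n(\phi)=V(\phi)$ exactly when the last term vanishes at some minimizer
of $JV(\cdot,\phi)$, or equivalently at the smallest one. This means that
$v_{n-1}(\Phi_{\sigma_1})=V(\Phi_{\sigma_1})$ almost surely on
$\{\sigma_1\le t^*(\phi)\}$. Off this event $\tau^*<\sigma_1$. Induction and
the strong Markov property complete the argument.

(ii) Evaluating (\ref{eq:Jprob}) at a minimizer of $Jv_k(\cdot,\phi)$ gives
$(v_k-v_{k+1})(\phi)\le\E_0^\phi[(v_{k-1}-v_k)(\Phi_{\sigma_1})]$ for
$k\ge1$. By iteration,
$0\le(v_k-v_{k+1})(\phi)\le-\E_0^\phi[v_1(\Phi_{\sigma_k})]$, and the right
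side is zero for $k\ge n$.
\end{proof}

To show that the iteration does not terminate we will exhibit particular
claim histories. A \emph{scenario} of length $n$ from $\psi_0=\phi$ consists
of waiting times $s_1,\ldots,s_n\ge0$ and values
$\rho_1,\ldots,\rho_n\in\cR$. With
$\psi_k\triangleq S_{\rho_k}x(s_k,\psi_{k-1})$, it \emph{visits} the states
$x(s,\psi_{k-1})$ for $0\le s\le s_k$ and $1\le k\le n$, and the final state
$\psi_n$.

\begin{lemma}\label{lem:scenario}
If a scenario of length $n$ from $\phi$ does not visit $\Gamma$, then
$\P_0^\phi\{\tau^*>\sigma_n,\ \Phi_{\sigma_n}\in O\}>0$ for every
neighborhood $O$ of its final state.
\end{lemma}

\begin{proof}
By dominated convergence, $\psi_n$ and $x(\xi s_k,\psi_{k-1})$ are jointly
continuous in $\xi\in[0,1]$ and $(s_j,\rho_j)_{j\le n}$. Since $\Gamma$ is
closed, all nearby scenarios avoid $\Gamma$ and end in $O$. These have
positive probability, because $(s_j,\rho_j)_{j\le n}$ lies in the support of
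the law of $(\sigma_j-\sigma_{j-1},r(Y_j))_{j\le n}$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $b\ge\alpha$. If $\phi((0,b])\ge b/c$, then $\phi\in\Gamma$.
\end{lemma}

\begin{proof}
For $u\le b$ we have
$\int_0^te^{-us}ds\ge(1-e^{-bt})/b\ge(1-e^{-\alpha t})/b$. Since
$h_V(\psi)\ge|\psi|-\alpha/c$, it follows that
$JV(t,\phi)\ge(1-e^{-\alpha t})\{\phi((0,b])/b-1/c\}\ge0$ for all $t$.
\end{proof}

We will also use the fact that every bounded nonincreasing function $y$
satisfies
\begin{equation}\label{eq:avg}
\int_0^te^{-\alpha s}y(s)\,ds\ge(1-e^{-\alpha t})\int_0^\infty
e^{-\alpha s}y(s)\,ds,\qquad t\ge0 .
\end{equation}

\section{Exact Solution by a Finite Look-Ahead}\label{sec:main}

\subsection{The Critical Delay Cost}

The integral term in (\ref{eq:Phi}) has a lower bound that holds for every
claim history. To state it, let
\[
F(z,k)\triangleq\E\big[e^{(\alpha-\Lambda)z}q(\Lambda)^k\big],\qquad
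m_T(s)\triangleq\int_0^sF(z,0)\,dz+\int_s^{s+T}\inf_{k\ge1}F(z,k)\,dz,
\]
where $k$ is an integer, and define
\begin{equation}\label{eq:cstar}
A_T\triangleq\inf_{t>0}\frac{\alpha}{1-e^{-\alpha t}}\int_0^t
e^{-\alpha s}m_T(s)\,ds,\qquad
\frac1{c_*}\triangleq\sup_{T<\infty}A_T .
\end{equation}
The constant $c_*$ depends only on $\lambda$, $\mu$, $\ur$ and $\gamma$.

\begin{lemma}\label{lem:cstar}
We have $1/c_*\ge\int_0^\infty\inf_{k\ge0}F(z,k)\,dz$. If $q(\uu)\ge1$, then
\begin{equation}\label{eq:cstar2}
\frac1{c_*}=\E\Big[\frac{1+\alpha(q(\Lambda)-1)/\Lambda}{(\Lambda-\alpha)^+}\Big],
\end{equation}
which is the same as (\ref{eq:cstar-up}).
\end{lemma}

\begin{proof}
The first claim holds because $m_T(s)\ge\int_0^T\inf_{k\ge0}F(z,k)dz$ for
every $s$. If $q(\uu)\ge1$, then $F(z,k)$ is nondecreasing in $k$, and
$\int_0^\infty F(z,0)dz=\E[1/(\Lambda-\alpha)^+]$. If this is infinite, so
are both sides of (\ref{eq:cstar2}). Otherwise $\Lambda>\alpha$ almost
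surely, $F(\cdot,1)$ is integrable, and $m_T$ converges uniformly to the
nonincreasing function
\[
m_\infty(s)=\E\Big[\frac{1+(q(\Lambda)-1)e^{-(\Lambda-\alpha)s}}{\Lambda-\alpha}\Big].
\]
By (\ref{eq:avg}), $1/c_*=\alpha\int_0^\infty e^{-\alpha s}m_\infty(s)ds$,
which is (\ref{eq:cstar2}). The numerator there equals
$(\Lambda-\alpha)/\Lambda+\alpha\ur/\mu$, which gives (\ref{eq:cstar-up}).
\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Assume that
\begin{equation}\label{eq:H}
\P\{\ur\Lambda>\mu\}>0
\end{equation}
and that $c>c_*$. Choose $T<\infty$ with $A_T\ge1/c$ and a compact interval
$I=[a,b]$ with $q(a)>1$, $b\ge\alpha$ and $\gamma(I)>0$. Put
$G\triangleq be^{bT}/(\lambda\gamma(I))$, and let $\Phi_0=p\gamma$.

(i) For $p+\lambda t>0$, let $n(t)$ be the least $n\ge1$ with
$q(a)^n\ge GK/(p+\lambda t)$. Almost surely, $V(\Phi_t)=v_n(\Phi_t)$ for all
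such $t$ and all $n\ge n(t)$.

(ii) If $\pi>0$ and $n=n(0)$, then $\tau^*=\tau_n\le\sigma_n$ almost surely,
and the minimum Bayes risk is $(1-\pi)(1+c\,v_n(p\gamma))$. If $\pi=0$, then
$\tau^*=\inf\{t>0:\Phi_t\in\Gamma_{n(t)}\}$.

(iii) If $\ou\le b$, then $\tau^*=\tau_n$ almost surely for every
$\pi\in[0,1)$ and every $n\ge1$ with $q(a)^n\ge G$.
\end{proposition}

\begin{proof}
We discard the null set on which some $r(Y_k)$ is less than $\ur$. Suppose
that a claim arrives at a time $t'\ge T$. For $0<z\le t'$, the interval
$(t'-z,t']$ contains some number $k\ge1$ of claims, and so
\[
\int e^{(\alpha-u)s}\,W_{t'}(z,u)\,\gamma(du)\ge F(s+z,k)\ge\inf_{j\ge1}F(s+z,j).
\]
Integration over $z\in(0,T]$ shows that
$|x(s,\Phi_{t'})|\ge\lambda m_T(s)$ for all $s\ge0$. Since
$\lambda A_T\ge K$, we get $Jv_0(\cdot,\Phi_{t'})\ge0$. Thus
$\Phi_{t'}\in\Gamma_1$, whatever the initial state and the earlier claims.

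Now fix a history up to time $t$, and suppose that for some $n\ge1$
\begin{equation}\label{eq:key}
q(a)^n\,e^{-b(T-t)}\,\Phi_t(I)\ge b/c .
\end{equation}
Continue the history, and let $t'$ be the time of the $k$th claim after $t$,
where $k\ge n$. If $t'\ge T$, then $\Phi_{t'}\in\Gamma_1$ by the previous
paragraph. If $t'<T$, then
\[
\Phi_{t'}(I)\ge q(a)^ke^{-b(t'-t)}\Phi_t(I)\ge b/c,
\]
and $\Phi_{t'}\in\Gamma\subset\Gamma_1$ by Lemma~\ref{lem:large}. We apply
Lemma~\ref{lem:ray}(ii) with initial state $\Phi_t$ and conclude that
(\ref{eq:key}) implies $V(\Phi_t)=v_n(\Phi_t)$. This argument is valid for
any $\Phi_0\in\M$.

(i) For $u\in I$ and $z\le t$ we have $W_t(z,u)\ge e^{-bt}$. Hence
$\Phi_t(I)\ge(p+\lambda t)e^{-bt}\gamma(I)$, and (\ref{eq:key}) holds for
$n\ge n(t)$.

(ii) This follows from (i) and Lemma~\ref{lem:ray}(i), since $n(\cdot)$ is
nonincreasing and $0\notin\Gamma$.

(iii) If $|\Phi_t|<K$, then $\Phi_t$ belongs to neither $\Gamma_n$ nor
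$\Gamma$. Suppose that $|\Phi_t|\ge K$. By (\ref{eq:Phi}),
$e^{ut}\Phi_t(du)=f(u)\gamma(du)$ for a nondecreasing function $f$. Since
$I\cap U=[a,\infty)\cap U$, the $\gamma$-average of $f$ over $I$ is at least
its average over $U$. Therefore
\[
\Phi_t(I)\ge e^{-bt}\int_If\,d\gamma\ge e^{-bt}\gamma(I)\int f\,d\gamma
\ge e^{-bt}\gamma(I)K .
\]
So (\ref{eq:key}) holds, and $\Phi_t\in\Gamma_n$ if and only if
$\Phi_t\in\Gamma$.
\end{proof}

\subsection{The Number of Iterations}

Let $n^*(\pi,c)\le\infty$ be the least $n$ with $v_n(p\gamma)=V(p\gamma)$.
By Lemma~\ref{lem:ray}(i), it is also the least $n$ such that the optimal
alarm is sure to have sounded by the $n$th claim. When $\ur>0$, its behavior
for small $c$ is governed by
\begin{equation}
\kappa\triangleq\inf_{s\ge0}\;\sup_{u\in U}\big\{\log q(u)+(\alpha-u)s\big\}<\infty .
\end{equation}
For $s=1/\alpha$ the expression in braces is largest at $u=\alpha$, where it
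does not depend on $s$. Hence
\begin{equation}\label{eq:kappa}
\kappa=\log q(\alpha)\qquad\text{if }\alpha\in U .
\end{equation}

\begin{proposition}\label{prop:kappa}
Let $\ur>0$ and $\pi\in(0,1)$.

(i) If $\kappa>0$ and $\P\{\Lambda\le\alpha\}>0$, then (\ref{eq:H}) holds
and $c_*=0$, so that Proposition~\ref{prop:main} applies to every $c>0$.
Moreover,
\[
\lim_{c\downarrow0}\frac{n^*(\pi,c)}{\log(1/c)}=\frac1\kappa .
\]

(ii) If $\kappa<0$, then $n^*(\pi,c)=\infty$ for all sufficiently small $c$.
\end{proposition}

\begin{proof}
Assume the hypotheses of (i). The choice $s=0$ gives (\ref{eq:H}). Fix
$\kappa'\in(0,\kappa)$. We claim that for some $\delta>0$
\begin{equation}\label{eq:delta}
\gamma\{u:\log q(u)+(\alpha-u)s\ge\kappa'\}\ge\delta\qquad\text{for all }s\ge0 .
\end{equation}
By continuity, such a bound holds in a neighborhood of each $s$, and hence
on compact sets. For large $s$ we use a compact subset of $(0,\alpha)$ of
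positive mass. If there is none, then $\alpha$ is an atom of $\gamma$ and we
use (\ref{eq:kappa}). This proves the claim.

Taking $s=z/k$ in (\ref{eq:delta}) gives $F(z,k)\ge\delta e^{k\kappa'}$ for
$z\ge0$ and $k\ge1$. Also $F(z,0)\ge\P\{\Lambda\le\alpha\}$, so $c_*=0$ by
Lemma~\ref{lem:cstar}. Furthermore,
\[
|x(s,\Phi_{\sigma_k})|\ge pF(\sigma_k+s,k)\ge p\delta e^{k\kappa'},\qquad s\ge0,\ k\ge1 .
\]
Thus $\Phi_{\sigma_k}\in\Gamma_1$ once $p\delta e^{k\kappa'}\ge K$, and
Lemma~\ref{lem:ray}(ii) gives $\limsup n^*/\log(1/c)\le1/\kappa'$.

For the lower bound and for (ii), fix $\kappa''>\kappa$, and choose $s\ge0$
with $q(u)e^{(\alpha-u)s}\le e^{\kappa''}$ on $U$. Consider the scenario
from $p\gamma$ with $s_k=s$ and $\rho_k=\ur$ for all $k$. It satisfies
\[
|\psi_k|\le e^{\kappa''}|\psi_{k-1}|+\lambda se^{\alpha s}\E[q(\Lambda)],
\qquad |x(z,\psi_k)|\le e^{\alpha s}(|\psi_k|+\lambda s)\quad(z\le s).
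\]
So every state visited up to the $n$th claim has mass at most
$C\sum_{k=0}^ne^{k\kappa''}$, where $C$ depends on neither $c$ nor $n$. If
this bound is less than $K=\lambda/c$, then $n^*>n$ by
Lemmas~\ref{lem:scenario} and~\ref{lem:ray}(i). In case (i) we obtain
$\liminf n^*/\log(1/c)\ge1/\kappa''$, and we let $\kappa'$ and $\kappa''$
tend to $\kappa$. In case (ii) we take $\kappa''<0$, so that the sums are
bounded in $n$.
\end{proof}

\begin{remark}\normalfont
Let $\beta_1=\beta_0$. For a gamma prior, or any other prior with support
$(0,\infty)$, (\ref{eq:kappa}) gives $\kappa=\log(1+\lambda/\mu)>0$. The
state space has infinite dimension, yet for all $\lambda,\mu,c>0$ and
$\pi\in(0,1)$ finitely many iterations give the exact rule and the exact
risk.

For the model $\Lambda=\mu\pm1$, $\mu>1$, of \citet{bdk}, the supremum in
$\kappa$ is the maximum of two affine functions of $s$, and $\kappa>0$ if
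and only if
\[
\lambda>\frac{-\log(1-\mu^{-2})}{\log\{(\mu+1)/(\mu-1)\}} .
\]
The right side is less than one and behaves like $1/(2\mu)$ for large $\mu$.
In comparison, the case of a large disorder rate in that paper includes
every $c$ only when $\lambda\ge1$.
\end{remark}

\begin{remark}\normalfont
Condition (\ref{eq:H}) is needed for the iteration to terminate. Suppose it
fails and $p<K$. Take $n$ claims with zero waiting times, and with
$\rho_k=\ur$ if $\ur>0$ and $\rho_k$ small enough otherwise. This scenario
keeps the mass at or below $p$. Hence $n^*(\pi,c)=\infty$.
\end{remark}

\section{The Case of Upward Jumps}\label{sec:up}

In this section $\ou<\infty$ and $q_0\triangleq q(\uu)\ge1$, so that no
claim lowers any coordinate of $\Phi$. We describe $\Gamma$ on the whole
state space.

\subsection{Stopping Regions in Closed Form}

Direct integration gives
\begin{equation}\label{eq:Jv0}
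\begin{split}
Jv_0(t,\phi)&=\int\frac{1-e^{-ut}}{u}\,\phi(du)-D(t),\\
D(t)&\triangleq\frac\lambda\alpha\Big(\frac{1-e^{-\alpha t}}{c}
-\E\Big[\frac{1-e^{-\Lambda t}}{\Lambda}
-\frac{e^{-\alpha t}-e^{-\Lambda t}}{\Lambda-\alpha}\Big]\Big),
\end{split}
\end{equation}
where the last fraction is read as $te^{-\alpha t}$ when $\Lambda=\alpha$.
In particular $D(\infty)=(\lambda/\alpha)(1/c-\E[1/\Lambda])$. Part (i)
below is the monotone case, which is the one treated in Proposition~5.1 of
\citet{bp}. Parts (ii) and (iii) go beyond it.

\begin{proposition}\label{prop:closed}
Let $\ou<\infty$ and $q_0\ge1$.

(i) If $c\ge\ou-\alpha$, then $\Gamma=\Gamma_0$.

(ii) If $c\ge c_1\triangleq(\ou-\alpha)/\{1+(q_0-1)\alpha/\ou\}$, then
\[
\Gamma=\Gamma_1=\Big\{\phi:\int\frac{1-e^{-ut}}{u}\,\phi(du)\ge D(t)
\text{ for all }t>0\Big\}.
\]

(iii) If $c\ge c_1$ and $\uu\,D(\infty)\ge K$, then
$\Gamma=\{\phi:\int u^{-1}\phi(du)\ge D(\infty)\}$.
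\end{proposition}

\begin{proof}
Put $\nu\triangleq\ou-\alpha$. Between claims,
$\frac{d}{dt}|\Phi_t|\ge\lambda-\nu|\Phi_t|$, and each claim multiplies the
mass by at least $q_0$.

(i) Here $\lambda-\nu K\ge0$, so $\Phi$ never leaves $\Gamma_0$. The running
cost is nonnegative there, and hence $V=0$ on $\Gamma_0$.

(ii) By (i) we may assume $c<\nu$. Then $\ell\triangleq\lambda/\nu<K$. If
$\Phi_0\in\Gamma_0$, the mass never falls below $\ell$, and for every
$k\ge1$
\[
|x(s,\Phi_{\sigma_k})|\ge y(s)\triangleq\ell+(q_0-1)\ell e^{-\nu s},\qquad s\ge0 .
\]
Since $\alpha\int_0^\infty e^{-\alpha s}y(s)ds=\lambda/c_1\ge K$, inequality
(\ref{eq:avg}) shows that $\Phi_{\sigma_k}\in\Gamma_1$. By
Lemma~\ref{lem:ray}(ii), $V=v_1$ on $\Gamma_0$, and so $\Gamma=\Gamma_1$.
The formula follows from (\ref{eq:Jv0}).

(iii) Letting $t\to\infty$ in (ii) gives one inclusion. For the other, put
\[
z(t)\triangleq\int_t^\infty e^{-\alpha s}(|x(s,\phi)|-K)\,ds
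=e^{-\alpha t}\Big(\int u^{-1}x(t,\phi)(du)-D(\infty)\Big).
\]
Whenever $z(t)\ge0$ we have $|x(t,\phi)|\ge\uu D(\infty)\ge K$, and hence
$z'(t)\le0$. Thus $z(0)\ge0$ implies $Jv_0(t,\phi)=z(0)-z(t)\ge0$ for all
$t$.
\end{proof}

\subsection{Sharpness of the Critical Cost}

\begin{proposition}\label{prop:sharp}
Let $\ou<\infty$ and $q_0>1$, so that $c_*$ is given by
(\ref{eq:cstar-up}).

(i) If $c>c_*$, or if $c=c_*$ and $\uu>\alpha$, then $\Gamma=\Gamma_n$ for
some $n$.

(ii) If $c<c_*$, then for every $n\ge0$ the rule $\tau_n$ is not optimal for
$\pi=0$, and $\Gamma\ne\Gamma_n$.

In particular, when $U$ is finite, $\Gamma=\Gamma_n$ for some $n$ if and
only if $c\ge c_*$.
\end{proposition}

\begin{proof}
Put $b\triangleq\max(\ou,\alpha)$. Let $c>c_*$, and take $I=[\uu,b]$ in
Proposition~\ref{prop:main}. If $n\ge1$ and $q_0^n\ge G$, then
(\ref{eq:key}) holds at $t=0$ for every initial state in $\Gamma_0$. Hence
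$V=v_n$ on $\Gamma_0$ and $\Gamma=\Gamma_n$.

From now on $c\le c_*$. Then $c_*>0$, so $\Lambda>\alpha$ almost surely and
\[
\bphi(du)\triangleq\frac{\lambda}{u-\alpha}\,\gamma(du)
\]
is a finite measure. It satisfies
$x(t,\phi)-\bphi=e^{(\alpha-u)t}(\phi-\bphi)$. Write $S\triangleq S_{\ur}$.
The set $\mathcal D\triangleq\{\phi:\phi\ge\bphi,\ \phi\ll\gamma\}$ is
invariant under the flow and the jumps, and $x(t,\phi)$ decreases to $\bphi$
for $\phi\in\mathcal D$. If $w$ is $V$ or one of the $v_n$, then $h_w$ is
nondecreasing, and (\ref{eq:avg}) gives
\begin{equation}\label{eq:onD}
Jw(t,\phi)\ge(1-e^{-\alpha t})Jw(\infty,\phi),\qquad
J_0w(\phi)=\min\{0,Jw(\infty,\phi)\},\qquad\phi\in\mathcal D .
\end{equation}
By (\ref{eq:Jv0}) and (\ref{eq:cstar-up}),
\begin{equation}\label{eq:Sbar}
Jv_0(\infty,S\bphi)=\frac\lambda\alpha\Big(\frac1{c_*}-\frac1c\Big).
\end{equation}

\emph{The case $c=c_*$, $\uu>\alpha$.} By (\ref{eq:onD}) and
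(\ref{eq:Sbar}), $S\bphi\in\Gamma_1$. If $\Phi_0=S\bphi$, then
$\Phi_{\sigma_k}\ge S\bphi$ for all $k\ge0$. So $S\bphi\in\Gamma$ by
Lemma~\ref{lem:ray}(ii). Put $\eps\triangleq1-e^{-(\uu-\alpha)}$, and choose
$j\ge1$ with $q_0^j\eps\ge1$ and $q_0^je^{-b}K\ge b/c$. Start from any state
in $\Gamma_0$. If $\sigma_j\le1$, then $\Phi_{\sigma_j}\in\Gamma$ by
Lemma~\ref{lem:large}. If $\sigma_j>1$, we use
$\Phi_1\ge x(1,0)\ge\eps\bphi$. An inequality $\Phi\ge\eps'\bphi$ with
$\eps'\le1$ is preserved by the flow, and a claim improves $\eps'$ to
$\min(1,q_0\eps')$. Hence $\Phi_{\sigma_{2j-1}}\ge\bphi$ and
$\Phi_{\sigma_{2j}}\ge S\bphi$. In both cases $\tau^*\le\sigma_{2j}$, and
Lemma~\ref{lem:ray}(i) gives $\Gamma=\Gamma_{2j}$.

\emph{The case $c<c_*$.} Now (\ref{eq:Sbar}) gives $V(S\bphi)<0$. Since
$U\subset[\alpha,\ou]$, the flow does not increase distances and each $h_w$
is uniformly continuous. We first show that for all $n\ge0$
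\begin{equation}\label{eq:strict}
v_n(S\bphi)>V(S\bphi),\qquad
Jv_n(\infty,\phi)>JV(\infty,\phi)\quad\text{for all }\phi\in\mathcal D .
\end{equation}
The first inequality holds for $n=0$. If it holds for some $n$, then
$h_{v_n}(\bphi)>h_V(\bphi)$, by continuity and because $\ur\in\cR$. As
$h_{v_n}\ge h_V$ and $x(s,\phi)\to\bphi$, the second inequality follows for
this $n$. Taking $\phi=S\bphi$ in it and using (\ref{eq:onD}) gives the
first inequality for $n+1$.

The states $S^k\bphi$ increase with $k$, and they lie in $\Gamma$ for large
$k$ by Lemma~\ref{lem:large}. Let $k\ge1$ be the largest integer with
$S^k\bphi\notin\Gamma$. The continuous curve
$\chi_s\triangleq S^kx(s,S\bphi)$ lies in $\mathcal D$. It starts at
$S^{k+1}\bphi\in\Gamma$ and converges to $S^k\bphi\notin\Gamma$. Let $s_0$
be the last time at which it is in $\Gamma$, and fix $n\ge1$. By
(\ref{eq:strict}),
\[
Jv_{n-1}(\infty,\chi_{s_0})>JV(\infty,\chi_{s_0})\ge0 .
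\]
So there is $s>s_0$ with $\chi_s\notin\Gamma$ and
$\delta\triangleq Jv_{n-1}(\infty,\chi_s)>0$. For $\phi$ close to $\chi_s$,
the values of $h_{v_{n-1}}$ along the two flows differ by at most
$\alpha\delta$ at all times. Then (\ref{eq:onD}), applied at $\chi_s$, gives
$Jv_{n-1}(t,\phi)\ge0$ for all $t$. Thus $\chi_s$ is an interior point of
$\Gamma_n$.

Consider the scenario of length $k+1$ from the state $0$, with waiting times
$t,s,0,\ldots,0$ and all values equal to $\ur$. Since
$x(\cdot,0)\le\bphi$, each state that it visits is dominated by $S\bphi$ or
by $\chi_s$, and so lies outside $\Gamma$. Its final state tends to $\chi_s$
as $t\to\infty$, and is therefore interior to $\Gamma_n$ for large $t$. By
Lemma~\ref{lem:scenario}, $\tau_0\le\tau_n\le\sigma_{k+1}<\tau^*$ with
positive probability. Now (ii) follows from Lemma~\ref{lem:basic}(iii).

For the last assertion, note that $c_*>0$ implies $\uu>\alpha$ when $U$ is
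finite.
\end{proof}

\begin{cor}\label{cor:bp}
Let $\Lambda$ take the values $\mu+1$ and $\mu+2$ with probabilities
$\gamma_1,\gamma_2>0$, and let $\ur>\mu/(\mu+1)$. If $\lambda\ge1$, then for
every $c>0$ there is an $n$ with $\Gamma=\Gamma_n$. If $\lambda<1$, such an
$n$ exists if and only if
\[
\frac1c\le\frac{\gamma_1}{\mu+1}+\frac{\gamma_2}{\mu+2}
+\frac{(\lambda+\mu)\ur}{\mu}
\Big(\frac{\gamma_1}{1-\lambda}+\frac{\gamma_2}{2-\lambda}\Big).
\]
\end{cor}

\begin{remark}\normalfont
For $\lambda<1$ put
$1/c_0\triangleq\gamma_1/(1-\lambda)+\gamma_2/(2-\lambda)$. The bounds of
\citet{bp} concern $c<2-\lambda$. Their Proposition~5.2 treats
$1\le\lambda<2$, and their Propositions 5.4 and 5.3 treat $\lambda<1$ with
$c>c_0$ and $c\le c_0$, respectively. By (\ref{eq:cstar2}), $c_*<c_0$. So
Corollary~\ref{cor:bp} gives the exact region in the first two ranges, and
for $c_*\le c\le c_0$ in the third. An example from the third range is
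$\lambda=\mu=1/10$, $c=1$, $\gamma_1=\gamma_2=1/2$ and $\beta_1=\beta_0$.
Here $c_1<1$ and $D(\infty)=71/462$, so Proposition~\ref{prop:closed}(iii)
applies:
\[
\tau^*=\inf\big\{t\ge0:420\,\Phi_t(\{\mu+1\})+220\,\Phi_t(\{\mu+2\})\ge71\big\}.
\]
\end{remark}

\section{Optimality of Threshold Rules}\label{sec:threshold}

When $\Lambda$ is a known constant, the stopping region is always a
half-line. For every other prior we now show that a threshold on the odds,
at whatever level, describes $\Gamma$ only in the monotone case. Negative
results of a similar kind, for half-spaces in an investment problem driven
by Brownian motions, are due to \citet{ci11} and \citet{nr}.

\begin{proposition}\label{prop:rigid}
Suppose that $\gamma$ is not a point mass. Then $\Gamma=\{|\phi|\ge B\}$ for
some $B<\infty$ if and only if
\[
\ur\Lambda\ge\mu\quad\text{and}\quad\Lambda\le\mu+\lambda+c
\qquad\text{almost surely.}
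\]
In that case $B=\lambda/c$.
\end{proposition}

\begin{proof}
Sufficiency is Proposition~\ref{prop:closed}(i). Assume that
$\Gamma=\{|\phi|\ge B\}$, so that $B\ge K$. Call a pair of states
\emph{flat} if the value of $V$ at their midpoint is the average of its
values at the two states. By concavity, $V$ is then affine on the segment
between them.

\emph{Step 1: flat pairs exist.} Let $u_1<u_2$ be any points of $U$, and put
$\phi_i\triangleq B\delta_{u_i}$ and $\chi\triangleq(\phi_1+\phi_2)/2$.
Define $H(t,\phi)\triangleq\alpha JV(t,\phi)/(1-e^{-\alpha t})$ for
$t\in(0,\infty]$, and $H(0,\phi)\triangleq h_V(\phi)$. This function is
continuous in $t$, concave in $\phi$ and at least $-\alpha/c$. Moreover
$\phi\in\Gamma$ if and only if $H(\cdot,\phi)\ge0$. For $0<\eps<1$ we have
$(1-\eps)\chi\notin\Gamma$, while
\[
H(t,(1-\eps)\chi)\ge(1-\eps)H(t,\chi)-\eps\alpha/c .
\]
Hence $H(t_0,\chi)=0$ for some $t_0\in[0,\infty]$, and equality holds in
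\[
0=H(t_0,\chi)\ge\tfrac12H(t_0,\phi_1)+\tfrac12H(t_0,\phi_2)\ge0 .
\]
The function $V(S_\rho x(s,\chi))-\frac12\sum_iV(S_\rho x(s,\phi_i))$ is
nonnegative and continuous in $(s,\rho)$. The equality forces it to vanish
at $s=0$ for all $\rho\in\cR$. So $(S_\rho\phi_1,S_\rho\phi_2)$ is flat for
all $\rho\in\cR$.

\emph{Step 2: flatness propagates.} Let $(\psi_1,\psi_2)$ be flat with
$|\psi_1|<B$, and let $\psi$ be its midpoint. Then
\begin{itemize}
\item[(a)] $|\psi_2|\le B$;
\item[(b)] $(S_\rho\psi_1,S_\rho\psi_2)$ is flat for all $\rho\in\cR$;
\item[(c)] if $t^*\triangleq t^*(\psi)$ is finite, then
$|x(t^*,\psi_1)|=|x(t^*,\psi_2)|$.
\end{itemize}
Indeed, if (a) failed, $V$ would vanish on a subsegment and hence at
$\psi_1$. So $|\psi|<B$ and $t^*>0$. Equality holds throughout in
\[
V(\psi)=JV(t^*,\psi)\ge\tfrac12\sum_iJV(t^*,\psi_i)\ge\tfrac12\sum_iV(\psi_i)=V(\psi).
\]
This gives (b) as in Step 1. It also shows that $t^*$ minimizes both
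functions $JV(\cdot,\psi_i)$. If $t^*<\infty$, both masses in (c) are at
least $B$ by Lemma~\ref{lem:basic}(ii). Their average is
$|x(t^*,\psi)|=B$, which proves (c).

\emph{Step 3: $q(\uu)\ge1$.} Otherwise we can choose $u_1\in U$ and
$\rho\in\cR$ with $u_1<\ou$ and $\rho u_1<\mu$. Apply $S_\rho$ to
$(\phi_1,\phi_2)$, and then further jumps with values in $\cR$. After $j$
jumps the pair has the form
$(a_j\delta_{u_1},\,a_j(u_2/u_1)^j\delta_{u_2})$. If all the $a_j$ are less
than $B$, then Steps 1 and 2 show that these pairs are flat and that
\begin{equation}\label{eq:aj}
a_j(u_2/u_1)^j\le B,\qquad j\ge1 .
\end{equation}

Suppose $\ou>\mu$. Take $u_2>\max(u_1,\mu)$ and $\rho'\in\cR$ with
$\rho'\ge1$. After the first jump, use $\rho'$ whenever this keeps $a_j$
below $B$, and use $\rho$ otherwise. If $\rho$ is used infinitely often,
then $a_j\ge B\mu/(\rho'u_1)$ infinitely often. If not, the left side of
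(\ref{eq:aj}) is eventually multiplied by $\rho'u_2/\mu>1$ at each jump.
Either case contradicts (\ref{eq:aj}).

Suppose $\ou\le\mu$. Take any $u_2>u_1$ in $U$, and use $\rho$ for all $j$
jumps. The mass grows along the flow at rate at least $\lambda$, so
$t^*\le B/\lambda$. Then (c) gives
$(u_2/u_1)^j=e^{(u_2-u_1)t^*}\le e^{(u_2-u_1)B/\lambda}$, which is false for
large $j$.

\emph{Step 4: $B=K$.} By Step 3, jumps map $\Gamma$ into itself, so
$h_V(\phi)=|\phi|-K$ on $\Gamma$. Suppose $B>K$. Then $h_V>0$ on $\Gamma$,
and in Step 1 we have $t_0\ne0$. If $t_0$ were finite, it would be an
interior minimizer of $JV(\cdot,\chi)$. Then $h_V$ would vanish at
$x(t_0,\chi)\in\Gamma$, which is impossible. Hence $JV(\infty,\chi)=0$.

Let $\Phi^\chi$ be the statistic started at $\chi$, and put
$\tau\triangleq\inf\{t\ge\sigma_1:|\Phi^\chi_t|\ge B\}$. By (\ref{eq:Jprob})
and Lemma~\ref{lem:basic}(iii), the cost of $\tau$ from $\chi$ is zero.
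Regard $\tau$ as a fixed function of the claims. By (\ref{eq:Phi}), its cost
from $\phi$ is a constant plus $\int g\,d\phi$, where
\[
g(u)\triangleq\E_0\Big[\int_0^\tau e^{-\lambda t}W_t(t,u)\,dt\Big].
\]
The costs from $\phi_1$ and $\phi_2$ are nonnegative and average to zero, so
$g(u_1)=g(u_2)<\infty$.

Now $e^{-\lambda t}W_t(t,u)$ is the likelihood ratio on $\mathcal F_t$ of a
claim stream with rate $u$ and size law $\beta_1$. Thus $g(u)$ is the mean
of $\tau$ for such a stream. Construct the stream of rate $u_2$ by adding an
independent stream of rate $u_2-u_1$ to one of rate $u_1$. Added claims can
only increase $\Phi^\chi$ and decrease $\sigma_1$, so they cannot increase
$\tau$. Moreover $|S_{\ur}\chi|=B(q(u_1)+q(u_2))/2>B$. So, with positive
probability, an added claim precedes all the original ones and comes early
enough to trigger $\tau$. Hence $g(u_2)<g(u_1)$, a contradiction.

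\emph{Step 5: $\ou\le\alpha+c$.} If some $u\in U$ exceeds $\alpha+c$, then
$|x(s,K\delta_u)|$ has derivative $\lambda-K(u-\alpha)<0$ at $s=0$. Hence
$v_1(K\delta_u)<0$, which contradicts $K\delta_u\in\Gamma$.
\end{proof}

\begin{remark}\normalfont
In the model of \citet{bp}, the two conditions read $\ur\ge\mu/(\mu+1)$ and
$c\ge2-\lambda$. The second is the hypothesis of their Proposition~5.1. The
first is not listed in that proposition, but it is used in the proof, where
both coordinates are taken to jump upward. It holds when $\beta_1=\beta_0$,
and Proposition~\ref{prop:rigid} shows that it cannot be omitted in general.
For example, it fails when $\mu>1$ and the mean of exponential claims
doubles, since then $\ur=1/2$. Like theirs, our statement concerns the whole
state space. It does not exclude that a threshold rule is optimal from a
particular initial state.
\end{remark}

\section{Conclusion}

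For the compound Poisson disorder problem with a random post-disorder rate,
we have shown that under (\ref{eq:H}) the optimal alarm is determined
exactly by a finite look-ahead whenever the delay cost exceeds $c_*$. This
includes priors for which the state space has infinite dimension. For
bounded priors with $q(\uu)>1$ the constant $c_*$ is sharp, and above the
cost $c_1$ the stopping region has a closed form. For nondegenerate priors,
a threshold on the posterior odds describes the stopping region only in the
monotone case. We have not obtained an exact solution below $c_*$, and we do
not claim that $c_*$ is the smallest possible constant when some claims
lower the odds of some rates.

\end{document}
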